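# On the finite termination of true descent for convex piecewise linear functions with a proximal term

Claude

*Autonomous unpublished manuscript*

**Abstract.** The true descent algorithm of Griewank, Walther, Fiege, and Bosse minimizes the sum of a piecewise linear function in abs-normal form and a proximal term with weight $q\ge 0$. We give a short, self-contained proof of their convergence theorem. As in their analysis, the objective is convex, the arithmetic is exact, and the step multipliers are at most $1/q$. The triangle inequality shows that, apart from a possible last step, the iterates never return to a signature. Hence, with $s$ switching variables, at most $3^s$ steps lead to a minimizer or to a ray along which the objective tends to $-\infty$. The argument needs no limits of iterates and no nondegeneracy, and it treats $q=0$ and $q>0$ together.

**Keywords.** Piecewise linearity, Abs-normal form, Bundle methods, Steepest descent, Finite termination

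## 1 Motivation, earlier work, and notation

Successive piecewise linearization [2] reduces the minimization of a piecewise smooth function to a sequence of problems with objectives

$$\hat f(x)=f(x)+\tfrac q2\|x-\mathring x\|^2,\qquad q\ge 0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is piecewise linear (PL). For these problems Griewank, Walther, Fiege, and Bosse [4] proposed a bundle method that follows the direction of steepest descent from one kink to the next. Their main result, Theorem 5.7, concerns convex $\hat f$. It states that the function values tend to the infimum, and that a minimizer is reached in finitely many steps if $\hat f$ is bounded below.

The proof in [4] rests on a study of the tangent spaces and invariant polyhedra of $f$. It then distinguishes whether the directions stay away from zero, and argues with cluster points, summable step lengths, and limits of projections. Our purpose is to replace all of this by one chain of inequalities, which also bounds the number of steps.

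### Lessons from the case without a proximal term

For $q=0$ finite termination goes back to Hiriart-Urruty and Lemaréchal [5, Chap. VIII, Sect. 3.4], and there is a familiar reason for it. The norm of the shortest subgradient drops whenever the direction changes, and it can take only finitely many values. For $q>0$ that norm varies continuously within a single polyhedron, so its values can no longer be counted.

The remedy is to compare its decrease with the distance traveled. The norm in question is the distance from the point $-q(x-\mathring x)$ to the set $\partial f(x)$. During a step this point moves straight toward its nearest subgradient, which remains a subgradient. The distance therefore falls by at least $q$ times the *length of the path*. Between two visits to one polyhedron, it can fall by at most $q$ times the *length of the chord*. The two estimates are compatible only if the direction never changed in between.

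The estimate for a single step is known, see [4, Eq. (29)] and [6, Prop. 4.1 and Lemma 4.1]. So is the absence of repetitions in a related setting. Langlois and Darbon [6] show that the gradient flow of the dual lasso problem has finitely many pieces, using supports of nonnegative least-squares solutions, orthogonal decompositions at the breakpoints, and Carathéodory's theorem. Langlois, Onwunta, and Darbon [7] treat convex quadratic programs and prove that no active set occurs twice when the Hessian is a multiple of the identity. These results concern a quadratic function on a polyhedron rather than (1). The later methods [1, 3] for the abs-normal form solve quadratic subproblems on signature domains and are different algorithms.

To our knowledge, the comparison of path and chord is new in this context. The preparatory facts in Sections 2 and 3 are essentially those of [2, 4]. We prove them in the form needed here.

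### Content and organization

Section 2 describes the polyhedra of the abs-normal form and the gray-box information. Section 3 shows that the bundle loop finds the nearest subgradient. Section 4 states the algorithm and proves the convergence theorem, and Section 5 concludes.

### Notation and background

After a translation we may assume $\mathring x=0$. The norm is Euclidean, $1/0=\infty$, and all computations are exact. For convex $f$, the subdifferential $\partial f(x)$ is the closed convex set of slopes of affine minorants of $f$ that are exact at $x$. Every $w\in\partial f(x)$ satisfies $w^\top d\le f'(x;d)$, where $f'$ is the one-sided directional derivative.

A nonempty closed convex set $C$ has a unique point $v$ nearest to a given point $p$. Among the points of $C$ it is characterized by

$$w^\top(p-v)\le v^\top(p-v)\qquad\text{for all } w\in C. \tag{2}$$

## 2 Signatures and gray-box information

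As in [4], the function $f$ is given in *abs-normal form*

$$z=c+Zx+L|z|,\qquad f(x)=\gamma+a^\top x+b^\top|z|,$$

where $L\in\mathbb R^{s\times s}$ is strictly lower triangular. Forward substitution yields a unique solution $z(x)$, which is continuous in $x$. The *signature* of $x$ is $\sigma(x)=\operatorname{sign}z(x)\in\{-1,0,1\}^s$. The polyhedra $P_\sigma=\{x:\sigma(x)=\sigma\}$ partition $\mathbb R^n$. Let $N\le 3^s$ be the number of nonempty ones.

**Lemma 2.1 (Polyhedra and subgradients).**

*(i) Any two distinct points of $P_\sigma$ lie in an open line segment contained in $P_\sigma$, and $z$ and $f$ are affine on $P_\sigma$.*

*(ii) If $\hat f$ is convex, then so is $f$.*

*(iii) If $f$ is convex and $\sigma(x)=\sigma(y)$, then $\partial f(x)=\partial f(y)$.*

*Proof.* (i): Put $\Sigma=\operatorname{diag}(\sigma)$ and $z_\sigma(x)=(I-L\Sigma)^{-1}(c+Zx)$. Every vector $z$ with sign $\sigma$ satisfies $|z|=\Sigma z$. Hence $z(x)$ has sign $\sigma$ if and only if $z_\sigma(x)$ does, and then the two coincide. So $P_\sigma$ is defined by finitely many affine equations and strict affine inequalities, and $z$ and $f$ are affine on it.

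(ii): By (i), the restriction of $f$ to a line has finitely many affine pieces. At each breakpoint its slope jumps by the same amount as that of $\hat f$, hence upward or not at all.

(iii): Let $x\ne y$, and let $\ell$ be an affine minorant of $f$ that is exact at $y$. On the open segment from (i), the function $f-\ell$ is affine and nonnegative, and it vanishes at the interior point $y$. It therefore vanishes at $x$ as well. The roles of $x$ and $y$ can be exchanged. □

The algorithm obtains two kinds of information from the gray-box interface of [4, Sect. 2].

The first is a *directionally active gradient* $g(x;d)$. This is the gradient of $f$ on an open polyhedron $P_\sigma$ whose closure contains $x$, chosen such that

$$g(x;d)^\top d=f'(x;d).$$

For $d=0$ any such polyhedron may be taken. Only finitely many vectors can be returned. If $f$ is convex, then $g(x;d)\in\partial f(x)$, since the corresponding affine piece is a minorant of $f$ that is exact on the closure of $P_\sigma$.

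The second, for $d\neq0$, is the *critical multiplier*

$$\hat\tau(x,d)=\sup\{\tau>0:\ \sigma(x+td)\text{ is constant for }0<t<\tau\}.$$

It lies in $(0,\infty]$, because the polyhedra cut a line into finitely many points and intervals. For finite $\tau$ we have

$$f(x+\tau d)=f(x)+\tau f'(x;d)\qquad\text{if }0\le\tau\le\hat\tau(x,d), \tag{3}$$

$$\sigma(x+\tau d)\ne\sigma(x)\qquad\text{if }\tau\ge\hat\tau(x,d). \tag{4}$$

Indeed, (3) follows from Lemma 2.1(i) and continuity. If (4) failed, Lemma 2.1(i) would make the signature constant from $x$ to a point beyond $x+\tau d$, contrary to the definition of $\hat\tau$.

**Remark 2.2.** Algorithm 5.5 of [4] describes this multiplier through a partial order on signatures, as the first $\tau>0$ at which a component of $z$ that is nonzero at $x$ vanishes. The two descriptions agree. No such component vanishes before $\hat\tau$. If $\hat\tau$ is finite, then by Lemma 2.1(i) some component that is nonzero on $(0,\hat\tau)$ vanishes at $\hat\tau$. Being affine on $[0,\hat\tau]$, it is nonzero at $x$.

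Section 2 of [4] uses instead the largest multiplier up to which $f$ is affine along the ray. That multiplier also satisfies (3) and (4), so everything below applies to it too.

## 3 The bundle loop and the nearest subgradient

The direction is computed by Algorithm 5.2 of [4], a loop in the spirit of Wolfe's nearest point method [8]. We take the sign of $qx$ from Lemma 5.1(i) and Eq. (26) of [4], since the printed listing has it reversed.

**Algorithm 3.1 (Step computation).**

```text
ComputeStep(x, q, G)   // Precondition: G ⊂ ∂f(x) finite and nonempty
  repeat
    v = point of conv(G) nearest to −qx
    d = −qx − v
    g = g(x; d),  G = G ∪ {g}
  until (g + qx)ᵀd ≤ −‖d‖²
  remove from G every w with wᵀd ≠ gᵀd
  return d, G
```

**Proposition 3.2 (Nearest subgradient).** *Let $f$ be convex. Then Algorithm 3.1 terminates, and the final $v$ is the point of $\partial f(x)$ nearest to $-qx$. If $d\ne0$, then $v^\top d=f'(x;d)$, and the returned bundle satisfies*

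$$G\cup\{v\}\subset\partial f(x+\tau d)\qquad\text{for all finite }\tau\in[0,\hat\tau(x,d)]. \tag{5}$$

*Proof.* Throughout the loop, $\operatorname{conv}(G)\subset\partial f(x)$. Since $v+qx=-d$, the stopping test reads $g^\top d\le v^\top d$. By (2), every vector already in the bundle passes this test. Each failure thus adds a new gradient, which can happen only finitely often.

On exit, every $w\in\partial f(x)$ satisfies

$$w^\top d\le f'(x;d)=g^\top d\le v^\top d .$$

By (2), $v$ is the point of $\partial f(x)$ nearest to $-qx$, and the choice $w=v$ gives $v^\top d=f'(x;d)$. Hence $w^\top d=f'(x;d)$ holds for $w=v$ and for every $w$ in the returned bundle. By (3), the minorant $y\mapsto f(x)+w^\top(y-x)$ is then still exact at $x+\tau d$. This proves (5). □

## 4 Finite termination with a proximal term

We can now state Algorithm 5.6 of [4].

**Algorithm 4.1 (True descent).**

```text
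PLmin(x, q)            // Precondition: x ∈ ℝⁿ, q ≥ 0
  choose any d ≠ 0,  G = ∅
  loop
    G = G ∪ {g(x; d)}
    d, G = ComputeStep(x, q, G)
    if d = 0: return the point x
    τ = min{ τ̂(x, d), 1/q }
    if τ = ∞: return the ray {x + t d : t ≥ 0}
    x = x + τ d
    delete any elements from G
```

The last line admits every deletion rule, including the signature test of [4]. Two conventions are written out that the listing in [4] leaves implicit.

First, an infinite multiplier means that the method leaves along a ray. To obtain an infinite sequence of iterates, we continue by $x_{k+1}=x_k+d$ along a returned ray and by $x_{k+1}=x_k$ at a returned point.

Second, the multiplier is at most $1/q$, as prescribed in [4, Theorem 5.4(iii)]. This bound is part of the method and cannot be omitted.

**Example 4.2.** Let $f(x)=|x+1|+|x-1|$ on $\mathbb R$ and $q=1$. At $x=1$ we have $v=0$, $d=-1$, and $\hat\tau=2$. Without the bound, the iterates would alternate between $1$ and $-1$. With it, the first step reaches the minimizer $0$.

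**Theorem 4.3 (Finite termination in the convex case).** *Let $f$ be PL in abs-normal form, let $q\ge0$, and suppose that $\hat f$ in (1) is convex. From any starting point, Algorithm 4.1 stops after at most $N\le3^s$ updates of $x$. If $\hat f$ is bounded below, it returns a global minimizer. Otherwise it returns a ray along which $\hat f$ tends to $-\infty$. In particular,*

$$\lim_{k\to\infty}\hat f(x_k)=\inf_{x\in\mathbb R^n}\hat f(x)\ \ge-\infty,$$

*and in the bounded case $x_k$ is one fixed minimizer for all $k\ge N$.*

*Proof.* By Lemma 2.1(ii), $f$ is convex. By (5), the precondition of Algorithm 3.1 holds at every call. Write $v_i$, $d_i=-(v_i+qx_i)$, and $\tau_i$ for the quantities computed at $x_i$.

*One step.* By (5), $v_i\in\partial f(x_{i+1})$. Moreover, $v_i+qx_{i+1}=-(1-q\tau_i)d_i$ with $1-q\tau_i\ge0$. Since $v_{i+1}$ is the unique point of $\partial f(x_{i+1})$ nearest to $-qx_{i+1}$, we obtain

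$$\|d_{i+1}\|\le(1-q\tau_i)\|d_i\|=\|d_i\|-q\|x_{i+1}-x_i\|, \tag{6}$$

with equality only if $d_{i+1}=(1-q\tau_i)d_i$. In particular, a step with $q\tau_i=1$ gives $d_{i+1}=0$ and is the last one. Every other step has $q\tau_i<1$ and $\tau_i=\hat\tau(x_i,d_i)$. We call these steps *critical*.

*No return.* Suppose that critical steps lead from $x_j$ to $x_k$, where $j<k$, and that $\sigma(x_j)=\sigma(x_k)$. Then $v_k\in\partial f(x_j)$ by Lemma 2.1(iii). The minimality of $v_j$, the triangle inequality, and the sum of the inequalities (6) give

$$\begin{aligned}
\|d_j\|\le\|v_k+qx_j\|&\le\|d_k\|+q\|x_k-x_j\|\\
&\le\|d_k\|+q\sum_{i=j}^{k-1}\|x_{i+1}-x_i\|\le\|d_j\|.
\end{aligned} \tag{7}$$

Hence equality holds in (6) for $i=j,\dots,k-1$, and all of $d_j,\dots,d_k$ are positive multiples of $d_j$. It follows that $x_k=x_j+\tau d_j$ with $\tau\ge\tau_j=\hat\tau(x_j,d_j)$. This contradicts (4).

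*Conclusion.* The iterates joined by critical steps thus have distinct signatures. So there are at most $N-1$ critical steps, followed by at most one further update.

If a point is returned, then $0=v+qx\in\partial\hat f(x)$, and $x$ is a global minimizer. If a ray is returned, then $q=0$, $\hat\tau=\infty$, and $v=-d\neq0$. By (3) and Proposition 3.2,

$$\hat f(x+td)=\hat f(x)-t\|d\|^2\to-\infty\qquad\text{as }t\to\infty.$$

The first outcome therefore occurs exactly when $\hat f$ is bounded below, and all assertions follow. □

## 5 Conclusion and outlook

The convergence theorem of [4] follows from two observations: the nearest subgradient survives each step, and the subdifferential is constant on each polyhedron. They meet in the chain (7), which excludes a return to any signature along critical steps. For $q=0$ the chain reduces to the classical monotonicity argument, so the proximal term costs only the triangle inequality.

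The resulting bound $N$ may be exponential in $s$, and we do not claim that it is sharp. Convexity enters through Lemma 2.1(iii) and Proposition 3.2. Nonconvex objectives and the effect of rounding errors are outside the scope of this argument, as they are outside that of Theorem 5.7 in [4].
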